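# Finite Sample Complexity of Nonconvex Stochastic Gradient Algorithms with Strongly Mixing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed, independently of the dimension, to find an $\varepsilon$-stationary point of a nonconvex objective when the noise is strongly mixing. If every sample cost is smooth and the mixing rate is algebraic or faster, the answer is $\exp(\Theta(\varepsilon^{-2}))$, and the plain stochastic gradient algorithm attains it. If the costs are smooth only in mean square, no finite number of samples suffices. With independent noise, $O(\varepsilon^{-3})$ samples suffice in both cases. The lower bounds hold for all algorithms, at every positive mixing rate, and for reversible Markov chains with spectral gap arbitrarily close to one.

## 1 Introduction

This paper concerns finite sample guarantees for stochastic gradient algorithms on nonconvex objectives. Such guarantees are useful in machine learning largely because they do not involve the number of parameters. With independent data, a point with gradient norm at most $\varepsilon$ is found from polynomially many samples in $1/\varepsilon$, whatever the dimension. The same is true for correlated data that forget their past in total variation, as under uniform mixing.

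Forgetting in total variation is itself sensitive to dimension; see Han and Wu [11]. For example, take $d$ independent stationary Gaussian autoregressions with coefficient $\lambda\in(0,1)$. At any fixed lag $k$, their dependence measured in total variation tends to one as $d\to\infty$. Their strong mixing coefficient is at most $\lambda^k$ for every $d$. Likewise, random walks on expander graphs have a fixed spectral gap, while their mixing times grow with the number of states.

This raises the question whether dimension-free polynomial guarantees hold under strong mixing, or with the inverse spectral gap in place of the mixing time. We show that they do not, for any algorithm, and we identify the rate that replaces them.

Throughout, $C(\theta,\xi)$ is a sample cost with $\theta\in\mathbb R^d$, the noise $\{\xi_k\}$ is stationary, and the objective is $C(\theta)=\mathbb E\,C(\theta,\xi_1)$. The goal is to find $\hat\theta$ with $\|\nabla C(\hat\theta)\|\le\varepsilon$. The basic method is the stochastic gradient algorithm
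$$
\theta_{k+1}=\theta_k-\mu\,\nabla C(\theta_k,\xi_k),\qquad \theta_1=0. \tag{1}
$$
Our lower bounds cover far more than (1). An *$n$-sample algorithm* is any measurable rule that computes $\hat\theta$ from $\xi_1,\dots,\xi_n$, the entire functions $C(\cdot,\xi_1),\dots,C(\cdot,\xi_n)$, and an independent random seed. It may know the law of $\{\xi_k\}$, and its computation is unrestricted.

## 2 Assumptions

Fix positive numbers $L,\Delta,\sigma$ and a sequence $a(k)>0$, $k\ge1$.

**(A1)** For every $\xi$, the function $C(\cdot,\xi)$ has an $L$-Lipschitz gradient.

**(A2)** We have $C(0)-\inf_\theta C(\theta)\le\Delta$. For every $\theta$,
$$
\mathbb E\,\nabla C(\theta,\xi_1)=\nabla C(\theta),\qquad \mathbb E\|\nabla C(\theta,\xi_1)-\nabla C(\theta)\|^4\le\sigma^4 .
$$

**(A3)** The noise $\{\xi_k\}_{k\in\mathbb Z}$ is stationary, and $\alpha(k)\le a(k)$ for all $k\ge1$. Here
$$
\alpha(k)=\sup|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|,
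$$
where $A$ ranges over events determined by $\{\xi_t:t\le0\}$ and $A'$ over events determined by $\{\xi_t:t\ge k\}$.

We also use two variants.

**(A1′)** The sample costs are differentiable, and for all $\theta,\tilde\theta$,
$$
\mathbb E\|\nabla C(\theta,\xi_1)-\nabla C(\tilde\theta,\xi_1)\|^2\le L^2\|\theta-\tilde\theta\|^2 .
$$

**(A3′)** The noise is a stationary, irreducible, reversible Markov chain on a finite set. All eigenvalues of its transition matrix other than $1$ lie in $[-\lambda,\lambda]$, for a given $\lambda\in(0,1)$.

**Remark 1.**

(a) Condition (A1) implies (A1′), and (A1′) implies that $\nabla C(\cdot)$ is $L$-Lipschitz. Condition (A1′) is the usual mean square smoothness assumption [2, 9].

(b) Condition (A3′) implies (A3) with $a(k)=\lambda^k$. It does not restrict the number of states.

(c) The fourth moment in (A2) is used only for the upper bounds. The lower bounds hold a fortiori if only the variance is assumed bounded.

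(d) The sequence $a(k)$ may be arbitrarily small and may decrease arbitrarily fast. Only its positivity matters for the lower bounds.

## 3 Main result

We first record that gradients at *nonrandom* points can be estimated at a dimension-free rate. Put
$$
v_n=\frac1n\Big(1+30\sum_{k=1}^n\sqrt{a(k)}\Big).
$$

**Proposition 2.** *Assume (A3). Let $Y_k=g_k(\xi_k)\in\mathbb R^d$, where the maps $g_k$ are nonrandom, $\mathbb EY_k=0$ and $\mathbb E\|Y_k\|^4\le\sigma^4$. For every set $I$ of at most $n$ consecutive integers,*
$$
\mathbb E\Big\|\sum_{k\in I}Y_k\Big\|^2\le n^2\sigma^2v_n .
$$

*Proof.* The covariance inequality of Dehling and Philipp [5] for Hilbert space valued variables gives, for $j\neq k$,
$$
|\mathbb E\langle Y_j,Y_k\rangle|\le15\,\alpha(|j-k|)^{1/2}(\mathbb E\|Y_j\|^4)^{1/4}(\mathbb E\|Y_k\|^4)^{1/4}.
$$
Expand the square and sum. ∎

The results are stated in terms of the following quantities.

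1. $Q=L\Delta/\varepsilon^2$. Gradient descent without noise needs $O(Q)$ steps.
2. $n^*$ is the least $n$ such that, in every dimension, some $n$-sample algorithm achieves $\mathbb P(\|\nabla C(\hat\theta)\|\le\varepsilon)\ge3/4$ on every problem satisfying the stated assumptions. If there is no such $n$, then $n^*=\infty$.
3. $K$ denotes a positive absolute constant, which may change from line to line.

**Theorem 3.** *There is an absolute constant $K$ such that the following statements hold for every positive sequence $a(\cdot)$, whenever $Q\ge K$ and $\sigma\ge K\varepsilon$.*

*(a) Under (A1), (A2) and (A3), $\ n^*\ge\exp(Q/K)$.*

*(b) Under (A1′), (A2) and (A3), $\ n^*=\infty$.*

*Both statements remain true if (A3) is replaced by (A3′), for any $\lambda\in(0,1)$.*

Part (a) is matched by algorithm (1).

**Theorem 4.** *Assume (A1)–(A3). Suppose that $n\ge128Q$ and*
$$
v_n\le\Big(\frac{\varepsilon}{8\sigma}\Big)^2e^{-512Q}.
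$$
*Run (1) with $\mu=128\Delta/(n\varepsilon^2)$, and draw $\hat\theta$ uniformly from $\theta_1,\dots,\theta_n$. Then $\mathbb E\|\nabla C(\hat\theta)\|\le\varepsilon/4$.*

**Corollary 5.** *Assume (A1)–(A3), with $0<a(k)\le Ak^{-r}$ for some $A,r>0$. If $Q\ge K$ and $K\le\sigma/\varepsilon\le e^Q$, then*
$$
\frac1K\,\frac{L\Delta}{\varepsilon^2}\le\log n^*\le K'\,\frac{L\Delta}{\varepsilon^2},
$$
*where $K'$ depends only on $A$ and $r$. In particular, $n^*=\exp(\Theta(\varepsilon^{-2}))$ as $\varepsilon\to0$ with $L,\Delta,\sigma$ fixed. The same holds under (A3′), with $K'$ depending only on $\lambda$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, note that $v_n\le(1+60\sqrt A)\,n^{-\min(r,1)/2}$. Thus the conditions of Theorem 4 hold for some $n\le e^{K'Q}$. Apply Markov's inequality. ∎

For independent noise, Ghadimi and Lan [10] proved the rate $O(\varepsilon^{-4})$ for (1). Fang et al. [9] obtained $O(\varepsilon^{-3})$ under (A1′), and Arjevani et al. [2] proved matching lower bounds for gradient oracles. For dependent noise, nonconvex guarantees that are polynomial in $1/\varepsilon$ appear in [1, 3, 6, 8, 15]. They rest on convergence of conditional laws to the stationary law in total variation. The earlier lower bounds for dependent noise known to us [3, 7, 8] are also polynomial.

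To our knowledge, Theorem 3 is the first superpolynomial lower bound for this problem. Its proof uses a chain of successively activated coordinates and a random rotation, both following Carmon et al. [4] and [2]. The new ingredients are links in the chain that amplify estimation error through tensor powers, and a reflection that leaves all the sampled functions unchanged. Theorem 4 is a quantitative form of the classical comparison with the mean dynamics [12].

## 4 Proof of Theorem 3

Fix integers $n\ge1$ and $T\ge2$, and an even integer $M\ge4$, such that
$$
n\le M^{T-1}. \tag{2}
$$
We write $K_M$ for constants that depend only on $M$. Put $\kappa=\kappa_M/T^2$, where $\kappa_M\in(0,1)$ is a sufficiently small constant depending only on $M$.

The objective will have a hidden unit vector $e_0$, and every approximately stationary point will reveal a high tensor power of $e_0$. The sample will determine $e_0$ only up to an angle of order $n^{-1/2}$, which the tensor power magnifies to a constant angle. We begin with the noise.

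**Lemma 6.** *For every $n\ge1$ and $\kappa\in(0,1)$, there are an integer $N$ and a sequence $\xi_t=(J_t,B_t)$ satisfying (A3), with $J_t\in\{1,\dots,N\}$ and $B_t\subset\{1,\dots,N\}$, such that*
$$
J_s\in B_t\ \text{ whenever }|s-t|\le n,\qquad \mathbb P(i\in B_t)\le\kappa\ \text{ for every }i. \tag{3}
$$
*There is also such a sequence satisfying (A3′).*

*Proof.* We start with (A3′). By [13], there are arbitrarily large $D$ for which there exist arbitrarily large connected $D$-regular graphs whose simple random walk has all nontrivial eigenvalues at most $2\sqrt{D-1}/D$ in absolute value. Choose $D$ so that this bound is at most $\lambda$, and choose a graph with $N\ge D^{n+1}/\kappa$ vertices. Let $J_t$ be the stationary walk, and let $B_t$ be the ball of radius $n$ about $J_t$. Then $\xi_t$ is a relabeling of $J_t$. Every such ball has at most $D^{n+1}$ vertices, so (3) holds.

For (A3), let the $J_t$ be independent and uniform on $\{1,\dots,N\}$. Independently, let the $D_t$ be independent random sets that contain each element independently with probability $p=\kappa/2$. Put
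$$
B_t=D_t\cup\{J_s:|s-t|\le n\}.
$$
Then (3) holds for large $N$, and $\alpha(k)=0$ for $k>2n$. Since $\alpha$ is nonincreasing and $\min_{k\le2n}a(k)>0$, it suffices to show that $\alpha(1)\to0$ as $N\to\infty$. We use a second moment argument.

Write $J^-=(J_s)_{s\le0}$, $J^+=(J_s)_{s\ge1}$ and $J=(J^-,J^+)$. Let $A$ be an event determined by $\{\xi_t:t\le0\}$. Its indicator has the form $\chi(J^-,\tilde D)$, where
$$
\tilde D_t=D_t\cup\{J_s:1\le s\le t+n\},\qquad t\le0 .
$$
Given $J$, the law of $\tilde D$ is that of $D=(D_t)_{t\le0}$ conditioned on at most $n^2$ prescribed memberships. It therefore has a density $\Lambda_j\le p^{-n^2}$ with respect to the law of $D$, where $j=(J_1,\dots,J_n)$. This density involves only the memberships of the entries of $j$. Hence $\Lambda_j$ and $\Lambda_{j'}$ are independent if $j$ and $j'$ have no entry in common. In every case, $|\operatorname{Cov}(\Lambda_j,\Lambda_{j'})|\le p^{-n^2}$.

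Fix $J^-$ and put $\chi_0(J^-)=\mathbb E_D\,\chi(J^-,D)$. Let $\omega(j)$ be the sign of $\mathbb P(A\mid J)-\chi_0(J^-)$. Two independent copies of $j$ share an entry with probability at most $n^2/N$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E_j\big|\mathbb P(A\mid J)-\chi_0(J^-)\big|
&=\mathbb E_D\Big[\chi(J^-,D)\,\mathbb E_j\big[\omega(j)(\Lambda_j-1)\big]\Big]\\
&\le\big(\mathbb E_{j,j'}|\operatorname{Cov}(\Lambda_j,\Lambda_{j'})|\big)^{1/2}
\le\big(n^2p^{-n^2}/N\big)^{1/2}=:\gamma_N .
\end{aligned}
$$

In the same way, if $A'$ is determined by $\{\xi_t:t\ge1\}$, then $\mathbb P(A'\mid J)$ is within $\gamma_N$ in $L^1$ of a $[0,1]$-valued function of $J^+$. Given $J$, the events $A$ and $A'$ are independent, because they involve disjoint families of the $D_t$. Since $J^-$ and $J^+$ are independent,
$$
|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|=\big|\operatorname{Cov}\big(\mathbb P(A\mid J),\mathbb P(A'\mid J)\big)\big|\le4\gamma_N .
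$$
Thus $\alpha(1)\le4\gamma_N\to0$. ∎

**Tensor Power Construction of the Objective.** Take either sequence from Lemma 6. Let $H_0=\mathbb R^{N+1}$, with orthonormal basis $e_0,\dots,e_N$. For $1\le k\le T$, put
$$
m_k=2M^{k-1},\qquad H_k=H_0^{\otimes m_k},\qquad u_k=e_0^{\otimes m_k}.
$$
Thus $H_{k+1}=H_k^{\otimes M}$ and $u_{k+1}=u_k^{\otimes M}$. The parameter space is the Euclidean space $H=H_1\oplus\dots\oplus H_T$. Let $U$ be the span of $u_1,\dots,u_T$, and let $\Pi_*$ be the orthogonal projection onto $U$.

For a linear map $A$ on $H_0$, write $\widehat A=\bigoplus_kA^{\otimes m_k}$. For a noise value $z=(j,B)$, let $P(z)$ be the orthogonal projection onto the span of $e_0$ and $\{e_i:i\in B\}$, and put
$$
b(z)=e_0+e_j,\qquad \Pi(z)=\widehat{P(z)} .
$$

Since $m_k$ is even, $H_k$ is the space of square matrices over $H_0^{\otimes m_k/2}$, with the Frobenius norm. For $x\in H_k$, let $x_+$ be the nearest symmetric positive semidefinite matrix, and put $\psi(x)=\|x_+\|^2$. By Moreau's decomposition, $\psi$ is the squared distance to the polar cone. Hence $\nabla\psi(x)=2x_+$, and this gradient is $2$-Lipschitz.

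For $x\in H_k$ and $x'\in H_{k+1}$, define
$$
\Phi(x)=\|x\|^{4-M}x^{\otimes M},\quad\Phi(0)=0,\qquad q(x,x')=\|x\|^4+\langle\Phi(x),x'\rangle .
$$
For $x=(x_1,\dots,x_T)$ and $y=(y_1,\dots,y_T)$ in $H$, define
$$
h(x)=32\sum_{k=1}^{T-1}\psi(x_k)\,q(x_k,x_{k+1}),\qquad \varphi(y)=\Big(\frac{y_k}{\sqrt{1+\|y_k\|^2}}\Big)_{k\le T}.
$$
The sample cost, its mean, and an approximation to the mean are
$$
\begin{aligned}
f(y,z)&=\tfrac12\|y\|^2-2\langle b(z)\otimes b(z),y_1\rangle-h\big(\Pi(z)\varphi(y)\big),\\
F(y)&=\mathbb Ef(y,\xi_1),\\
F_*(y)&=\tfrac12\|y\|^2-2\langle u_1,y_1\rangle-h\big(\Pi_*\varphi(y)\big).
\end{aligned} \tag{4}
$$
Let $\eta=10^{-3}$. These functions have four properties.

- *Property 1.* We have $F(0)-\inf F\le72T$, and each $\nabla f(\cdot,z)$ is $K_M$-Lipschitz. Moreover, with a constant that does not depend on $M$,
$$
\mathbb E\|\nabla f(y,\xi_1)-\nabla f(\tilde y,\xi_1)\|^2\le K\|y-\tilde y\|^2 . \tag{5}
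$$
- *Property 2.* For every $y$,
$$
\|\nabla F(y)-\nabla F_*(y)\|\le\eta/2,\qquad\mathbb E\|\nabla f(y,\xi_1)-\nabla F(y)\|^4\le4^4 .
$$
- *Property 3.* If $\|\nabla F_*(y)\|\le\eta$, then $y_T\ne0$, and the angle between $y_T$ and $u_T$ is at most $2\eta$.
- *Property 4.* There is an orthogonal reflection $S$ of $H_0$, depending only on $\xi_1,\dots,\xi_n$, such that $\langle u_T,\widehat Su_T\rangle\le e^{-2}$ and
$$
f(\widehat Sy,\xi_t)=f(y,\xi_t)\qquad\text{for all }y\in H,\ 1\le t\le n .
$$

We deduce the theorem from these properties, and verify them afterwards.

For part (a), take $M=4$, and let $K_0$ be the Lipschitz bound in Property 1. For part (b), let $K_0$ be the square root of the constant in (5). In both cases $K_0$ is absolute. Put $\ell=2K_0\varepsilon/(\eta L)$. For an orthogonal map $R$ of $H_0$, define
$$
C_R(\theta,z)=\frac{L\ell^2}{K_0}\,f\big(\widehat R^{\top}\theta/\ell,\,z\big).
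$$
This scaling multiplies gradient norms by $2\varepsilon/\eta$. By Property 1, $C_R$ satisfies (A1) in case (a) and (A1′) in case (b). By Properties 1 and 2, it satisfies (A2) provided that
$$
\sigma\ge8\varepsilon/\eta,\qquad T\le Q/K_1,\qquad\text{where }K_1=288K_0/\eta^2 . \tag{6}
$$

Consider any $n$-sample algorithm. Draw $R$ from the Haar measure, independently of the noise and the seed. Condition on the noise and the seed, so that $S$ is fixed. By Property 4,
$$
C_{RS}(\cdot,\xi_t)=C_R(\cdot,\xi_t),\qquad1\le t\le n .
$$
The algorithm therefore returns the same $\hat\theta$ for $R$ and for $RS$.

Suppose that it succeeds on both, and put $y=\widehat R^\top\hat\theta/\ell$. Then $\|\nabla F\|\le\eta/2$ at both $y$ and $\widehat Sy$. By Properties 2 and 3, $y_T$ makes an angle of at most $2\eta$ with each of $u_T$ and $\widehat Su_T$. This gives $\langle u_T,\widehat Su_T\rangle\ge\cos4\eta>e^{-2}$, contradicting Property 4.

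Since $R$ and $RS$ have the same law, the conditional probability of success is at most $1/2$. By Fubini's theorem, there is a fixed $R$ for which the algorithm succeeds with probability at most $1/2$. Hence $n^*>M^{T-1}$ whenever (6) holds.

For (a), choose $T=\lfloor Q/K_1\rfloor$. For (b), choose $T=2$ and let $M$ be arbitrarily large. This proves the theorem, subject to the four properties.

**Preliminary Estimates.** Let $\mathcal B=\{x\in H:\|x_k\|\le2\text{ for all }k\}$. By the Leibniz rule, the derivative of $\Phi$ of order $i\le3$ has norm at most $K_M\|x\|^{4-i}$, in every dimension. Thus $q$ is three times continuously differentiable, and on $\mathcal B$ its derivatives up to order three are bounded by $K_M$. Each block $x_k$ occurs in at most two terms of $h$. Writing $G=\nabla h$, we obtain
$$
\max_k\|G_k(x)\|\le K_M,\qquad\|G(x)-G(\tilde x)\|\le K_M\|x-\tilde x\|\qquad(x,\tilde x\in\mathcal B). \tag{7}
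$$

Next we evaluate $h$ on $U$. The matrix $u_k$ is positive semidefinite and has unit norm, and $M$ is even. Hence, for real $t,t'$ and $t_+=\max(t,0)$,
$$
\begin{aligned}
\psi(tu_k)&=t_+^2,&\nabla\psi(tu_k)&=2t_+u_k,\\
q(tu_k,t'u_{k+1})&=t^4(1+t'),&\nabla q(tu_k,t'u_{k+1})&=\big(4t^3(1+t')u_k,\ t^4u_{k+1}\big).
\end{aligned} \tag{8}
$$
In particular, $G$ maps $U$ into $U$.

The derivative $D\varphi(y)$ is symmetric and block diagonal, with blocks
$$
I/r_k-y_ky_k^\top/r_k^3,\qquad r_k=\sqrt{1+\|y_k\|^2}.
$$
Each block has operator norm at most $1$ and is $6$-Lipschitz in $y_k$. Abbreviate $\Pi=\Pi(\xi_1)$ and $b=b(\xi_1)$, and regard $b\otimes b\in H_1$ as an element of $H$. Then
$$
\nabla f(y,\xi_1)=y-2\,b\otimes b-D\varphi(y)\,\Pi\,G\big(\Pi\varphi(y)\big). \tag{9}
$$

Finally, $\Pi$ is diagonal in the tensor basis and fixes every $u_k$. Any other basis tensor has a factor $e_i$ with $i\ge1$, and $\Pi$ annihilates it unless $i\in B_1$. By (3), for every nonrandom $x\in H$,
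$$
\mathbb E\|(\Pi-\Pi_*)x\|^2\le\kappa\|x\|^2 . \tag{10}
$$

*Proof of Property 1.* We have $f(0,z)=0$. Also $\|b\otimes b\|=2$, and $|h|\le64T$ when all blocks have norm at most one. Hence $f\ge-8-64T\ge-72T$.

Fix $y,\tilde y$, and put $x=\varphi(y)$ and $\tilde x=\varphi(\tilde y)$, so that $\|x-\tilde x\|\le\|y-\tilde y\|$. By (9),
$$
\|\nabla f(y,\xi_1)-\nabla f(\tilde y,\xi_1)\|\le\Big(1+6\max_k\|G_k(\Pi x)\|\Big)\|y-\tilde y\|+\|G(\Pi x)-G(\Pi\tilde x)\| . \tag{11}
$$
By (7), the right side is at most $K_M\|y-\tilde y\|$ for every value of $\xi_1$.

To prove (5), we improve (7) near $U$. By (8), on $U\cap\mathcal B$ the function $q$, its gradient, and the derivatives of its gradient in unit directions belonging to $U$ are bounded by absolute constants. The derivatives of $q$ up to order three are at most $K_M$. So these three bounds increase by at most $1$ at points of $\mathcal B$ within distance $\delta=1/K_M$ of $U$. The functions $\psi$ and $\nabla\psi$ have absolute bounds and Lipschitz constants on $\mathcal B$. The product rule now gives
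$$
\max_k\|G_k(w+\rho)\|\le K,\qquad\|G(w+\rho)-G(\tilde w+\rho)\|\le K\|w-\tilde w\|, \tag{12}
$$
whenever $w,\tilde w\in U$, $\rho\perp U$, $\|\rho\|\le\delta$, and both arguments lie in $\mathcal B$.

Take $\rho=(\Pi-\Pi_*)x$ and $\tilde\rho=(\Pi-\Pi_*)\tilde x$. On the event $\{\|\rho\|\le\delta\}$, insert the intermediate point $\Pi_*\tilde x+\rho\in\mathcal B$ in the last term of (11). By (7) and (12), the right side of (11) is then at most
$$
K\|y-\tilde y\|+K_M\|\rho-\tilde\rho\| .
$$
By (10),
$$
\mathbb E\|\rho-\tilde\rho\|^2\le\kappa\|y-\tilde y\|^2,\qquad\mathbb P(\|\rho\|>\delta)\le\kappa T/\delta^2 .
$$
On the exceptional event we use the $K_M$-Lipschitz bound. Altogether, the left side of (5) is at most $(K+K_M\kappa T)\|y-\tilde y\|^2$. This proves (5) when $\kappa_M$ is small. ∎

*Proof of Property 2.* Let $x=\varphi(y)$ and $\rho=(\Pi-\Pi_*)x$. Since $G(\Pi_*x)\in U$, we have $\Pi G(\Pi_*x)=\Pi_*G(\Pi_*x)$. By (7) and (9),
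$$
\nabla f(y,\xi_1)-\nabla F_*(y)=-2(b\otimes b-u_1)+Z,\qquad\|Z\|\le K_M\|\rho\| .
$$
We have $\|\rho\|^2\le T$ and $\mathbb E\|\rho\|^2\le\kappa T$. Hence $(\mathbb E\|Z\|^4)^{1/4}\le K_M\kappa_M^{1/4}$.

Next,
$$
b\otimes b-u_1=e_0\otimes e_{J_1}+e_{J_1}\otimes e_0+e_{J_1}\otimes e_{J_1},
$$
which has norm $\sqrt3$. By (3), $\mathbb P(J_1=i)\le\kappa$ for every $i$. The mean of each of the three terms has squared norm $\sum_i\mathbb P(J_1=i)^2\le\kappa$. Therefore
$$
\|\mathbb E\,b\otimes b-u_1\|\le3\sqrt\kappa . \tag{13}
$$
Choose $\kappa_M$ so small that $6\sqrt{\kappa_M}+K_M\kappa_M^{1/4}\le\eta/2$. Taking expectations gives the first assertion. The $L^4$ norm of $\nabla f(y,\xi_1)-\nabla F(y)$ is then at most $2\sqrt3+\eta<4$. ∎

*Proof of Property 3.* Write $y_k=s_ku_k+y_k^\perp$, with $y_k^\perp\perp u_k$, and put $t_k=s_k/r_k\in(-1,1)$. By (8),
$$
h(\Pi_*\varphi(y))=32\sum_{k=1}^{T-1}(t_k)_+^6(1+t_{k+1}).
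$$
Let $c_k$ be the partial derivative of the right side with respect to $t_k$. Then
$$
0\le c_k\le416,\qquad c_k\ge32\,(t_{k-1})_+^6\quad(k\ge2).
$$
The components of the $k$th block of $\nabla F_*(y)$ along $u_k$ and orthogonal to $u_k$ are, respectively,
$$
s_k-2\cdot\mathbf 1_{\{k=1\}}-c_k\frac{1+\|y_k^\perp\|^2}{r_k^3}\qquad\text{and}\qquad\Big(1+\frac{c_ks_k}{r_k^3}\Big)y_k^\perp .
$$
Suppose that $\|\nabla F_*(y)\|\le\eta$. The first component gives
$$
s_k\ge2\cdot\mathbf 1_{\{k=1\}}+c_k/r_k^3-\eta\ge-\eta . \tag{14}
$$
Thus $1+c_ks_k/r_k^3\ge1-416\eta>1/2$, and the second component gives $\|y_k^\perp\|\le2\eta$.

We show by induction that $s_k\ge1$. For $k=1$ this follows from (14). If $s_{k-1}\ge1$, then $t_{k-1}\ge(2+4\eta^2)^{-1/2}$, so $c_k>3.8$. If we also had $s_k<1$, then $|s_k|\le1$ and $r_k^3\le(2+4\eta^2)^{3/2}<3$. Then (14) would give $s_k>3.8/3-\eta>1$, a contradiction.

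Hence $s_T\ge1$ and $\|y_T^\perp\|\le2\eta$, which proves the claim. ∎

*Proof of Property 4.* Let $V=\{J_1,\dots,J_n\}$ and $m=|V|$, so that $1\le m\le n$. Define
$$
w=e_0-\sum_{i\in V}e_i,\qquad S=I-\frac{2ww^\top}{m+1}. \tag{15}
$$
Let $1\le t\le n$. Since $J_t\in V$, we have $\langle w,b(\xi_t)\rangle=0$, so $S$ fixes $b(\xi_t)$. By (3), $V\subset B_t$. Hence $P(\xi_t)w=w$, and $S$ commutes with $P(\xi_t)$. It follows that $\widehat S$ fixes $b(\xi_t)\otimes b(\xi_t)$ and commutes with $\Pi(\xi_t)$.

On each matrix space $H_k$, the map $\widehat S$ acts by orthogonal conjugation. It therefore preserves $\psi$ and commutes with $\varphi$. It also preserves $q$, because
$$
\Phi(S^{\otimes m_k}x)=S^{\otimes m_{k+1}}\Phi(x),\qquad x\in H_k .
$$
So every term of $f(\cdot,\xi_t)$ in (4) is invariant under $\widehat S$. Finally, by (2),
$$
\langle u_T,\widehat Su_T\rangle=\Big(1-\frac2{m+1}\Big)^{2M^{T-1}}\le\exp\Big(-\frac{4M^{T-1}}{n+1}\Big)\le e^{-2}.
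$$
This completes the proof of Property 4 and of Theorem 3. ∎

**Remark 7.**

(a) An independent sequence cannot satisfy (3), since it would have $\mathbb P(J_0\in B_k)\le\kappa$. For the same reason, when $1\le k\le n$, the law of $(\xi_0,\xi_k)$ in Lemma 6 is at total variation distance at least $1-\kappa$ from the product law. Thus Theorem 3 is consistent with the polynomial bounds under uniform mixing.

(b) In part (a) of the theorem, the gradient noise is bounded by $K\varepsilon\sqrt T$ with probability one, because $\|\rho\|\le\sqrt T$. So the bound persists if the noise must be bounded by $\sigma$ almost surely, with $Q$ replaced by $\min(L\Delta,\sigma^2)/\varepsilon^2$.

(c) For the graph walk, take $M=4$ and $T=1+\lceil\log_4n\rceil$. The construction then needs only $N\ge KT^2D^{n+1}$ states. For fixed $D$ and $Q\ge K\log\log N$, every algorithm therefore needs $(1-o(1))\log_DN$ samples. This is the order of the mixing time of the walk, although its spectral gap is at least $1-\lambda$.

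## 5 Proof of Theorem 4

Put $\tau=n\mu=128\Delta/\varepsilon^2$. Define the nonrandom mean path
$$
\bar\theta_{k+1}=\bar\theta_k-\mu\nabla C(\bar\theta_k),\qquad\bar\theta_1=0 .
$$
Since $\mu\le1/L$, we have $C(\bar\theta_{k+1})\le C(\bar\theta_k)-\frac\mu2\|\nabla C(\bar\theta_k)\|^2$. Summing and using the Cauchy–Schwarz inequality gives
$$
\frac1n\sum_{k=1}^n\|\nabla C(\bar\theta_k)\|\le\sqrt{2\Delta/\tau}=\varepsilon/8 . \tag{16}
$$

**Perturbed Lyapunov Function Along the Mean Path.** We perturb $\|\theta_k-\bar\theta_k\|$ so that the correlated noise cancels from its increments. The method is that of Kushner and Yin [12], and Yin and Krishnamurthy [16] use it for finite sample bounds under uniform mixing. In [16] the perturbation is a conditional expectation evaluated at the current iterate. Here it is evaluated along the mean path, where Proposition 2 applies. Define
$$
\Gamma_k=\mu\sum_{j<k}\big[\nabla C(\bar\theta_j,\xi_j)-\nabla C(\bar\theta_j)\big],\qquad W_k=\|\theta_k-\bar\theta_k+\Gamma_k\| .
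$$
By Proposition 2, $\mathbb E\|\Gamma_k\|\le s:=\tau\sigma\sqrt{v_n}$ for $k\le n$. Moreover,
$$
\theta_{k+1}-\bar\theta_{k+1}+\Gamma_{k+1}=\theta_k-\bar\theta_k+\Gamma_k-\mu\big[\nabla C(\theta_k,\xi_k)-\nabla C(\bar\theta_k,\xi_k)\big].
$$
By (A1), $W_{k+1}\le W_k+\mu L(W_k+\|\Gamma_k\|)$. Therefore
$$
\mathbb EW_{k+1}+s\le(1+\mu L)(\mathbb EW_k+s).
$$
Since $W_1=0$, it follows that $\mathbb E\|\theta_k-\bar\theta_k\|\le\mathbb EW_k+s\le e^{L\tau}s$ for $k\le n$. Combining this with (16) and $L\tau=128Q$ yields
$$
\mathbb E\|\nabla C(\hat\theta)\|\le\frac\varepsilon8+L\tau e^{L\tau}\sigma\sqrt{v_n}\le\frac\varepsilon8+e^{256Q}\sigma\sqrt{v_n}\le\frac\varepsilon4 .\qquad∎
$$

## 6 Fixed Dimension

The problems in Theorem 3 have very large dimension. We show that this is unavoidable: adding Gaussian noise to the iterates gives a polynomial bound that is linear in $d$.

Let $J=\lceil32Q\rceil$. Divide $n=Jm$ samples into $J$ consecutive batches of size $m$, and let $g_j(\theta)$ be the average of $\nabla C(\theta,\xi_k)$ over batch $j$. Consider
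$$
\theta_{j+1}=\theta_j-\frac1L\big(g_j(\theta_j)+\zeta_j\big),\qquad\theta_1=0, \tag{17}
$$
where the $\zeta_j$ are independent $N\big(0,\frac{\varepsilon^2}{16d}I\big)$ vectors, independent of the noise. Draw $\hat\theta$ uniformly from $\theta_1,\dots,\theta_J$.

**Proposition 8.** *Assume (A1′), (A2) and (A3). If $v_m\le\varepsilon^2/(256Jd\sigma^2)$, then $\mathbb P(\|\nabla C(\hat\theta)\|\le\varepsilon)\ge3/4$. In particular, if $\sum_k\sqrt{a(k)}<\infty$, $Q\ge1$ and $\sigma\ge\varepsilon$, then $O(dQ^2\sigma^2/\varepsilon^2)$ samples suffice, with a constant depending only on $a(\cdot)$.*

*Proof.* We compare path laws by relative entropy, as in the analysis of Langevin algorithms [14]. Let $\mathbb P_0$ be the joint law of the noise and the iterates when $g_j$ in (17) is replaced by $\nabla C$. Under $\mathbb P_0$, smoothness gives
$$
\mathbb E_0C(\theta_{j+1})\le\mathbb E_0C(\theta_j)-\frac1{2L}\mathbb E_0\|\nabla C(\theta_j)\|^2+\frac{\varepsilon^2}{32L}.
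$$
Hence $\mathbb E_0\|\nabla C(\hat\theta)\|^2\le2L\Delta/J+\varepsilon^2/16\le\varepsilon^2/8$. The failure probability under $\mathbb P_0$ is at most $1/8$.

Under $\mathbb P_0$ the iterates are independent of $\{\xi_k\}$, so Proposition 2 applies conditionally on them. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\frac{8d}{\varepsilon^2}\sum_{j=1}^J\mathbb E_0\|g_j(\theta_j)-\nabla C(\theta_j)\|^2\le\frac{8Jd\sigma^2v_m}{\varepsilon^2}\le\frac1{32}.
$$
By Pinsker's inequality, the two laws differ by at most $1/8$ in total variation. ∎

**Remark 9.** For fixed $L,\Delta,\sigma$ and summable $\sqrt{a(k)}$, an exponential lower bound thus requires dimension at least exponential in $Q$. Our Markov chain example for Theorem 3(a) has dimension doubly exponential in $Q$. We have not determined the exact dependence of the sample complexity on $d$, or the best constant in the exponent of Corollary 5.

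## 7 Noiseless Least Squares

The reflection (15) also settles the simplest convex case, in which all sample costs share a minimizer.

**(A4)** We have $C(\theta,\xi)=\frac12(\theta-\theta^*)^\top A(\xi)(\theta-\theta^*)$, where $\|\theta^*\|\le1$, $0\preceq A(\xi)\preceq I$ and $\bar A=\mathbb EA(\xi_1)\succeq I/4$.

For independent noise, algorithm (1) with $\mu=1$ has mean square error at most $(3/4)^n$ after $n$ steps, because $(I-A)^2\preceq I-A$. Under strong mixing, no algorithm has a dimension-free geometric rate.

**Proposition 10.** *Assume (A4), and either (A3) or (A3′). The minimizer $\hat\theta$ of $\sum_{k=1}^nC(\cdot,\xi_k)$ of least norm satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le16v_n$. Conversely, in a suitable dimension, every $n$-sample algorithm has $\mathbb E\|\hat\theta-\theta^*\|^2\ge1/(n+1)$ on some such problem. Hence the dimension-free minimax mean square error is $\Theta(1/n)$ whenever $\sum_k\sqrt{a(k)}<\infty$.*

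*Proof.* Put $A_n=\frac1n\sum_{k=1}^nA(\xi_k)$ and $x=\bar A^{-1}\theta^*$, so that $\|x\|\le4$. Let $E$ be the orthogonal projection onto the kernel of $A_n$. Then
$$
\theta^*-\hat\theta=E\theta^*=E(\bar A-A_n)x .
$$
The vectors $(\bar A-A(\xi_k))x$ have mean zero and norm at most $4$. Proposition 2 gives the upper bound.

For the lower bound, use Lemma 6 with $\kappa=1/36$, and work in $H_0$. Put $\theta^*=e_0$ and
$$
A(z)=I-P(z)+\tfrac12b(z)b(z)^\top .
$$
This is an orthogonal projection. By (3) and (13),
$$
\bar A\succeq(1-\kappa)(I-e_0e_0^\top)+\tfrac12e_0e_0^\top-\tfrac32\sqrt\kappa\,I\succeq I/4 .
$$
With $w$ and $S$ as in (15), we have $A(\xi_t)w=0$, and hence $C(S\theta,\xi_t)=C(\theta,\xi_t)$ for $1\le t\le n$.

Now use the costs $C(R^\top\theta,z)$, with $R$ Haar distributed. The rotations $R$ and $RS$ give the same observations. Their minimizers $Re_0$ and $RSe_0$ are at distance $2/\sqrt{m+1}$. For any output, the average of the two squared errors is at least $1/(m+1)\ge1/(n+1)$. Averaging over $R$, as in Section 4, completes the proof. ∎
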